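# Production Frontier meets Breakdown Frontier: How Far Can the Frontier Move Without Changing the Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the production frontier of a stochastic frontier model can move when the inefficiency and noise densities are relaxed by $c$ and $b$ in sup norm, and the relaxed model must still generate the data. For the Normal–Exponential benchmark we find both endpoints of the identified set as $b\to0$, with exact constants. They are of order $(\log(1/b))^{-3/2}$ until $c$ reaches the inefficiency density at zero, where the upper endpoint becomes infinite. For the Normal–Truncated Normal and Normal–Half Normal benchmarks we find the constants up to an explicit factor. The resulting breakdown frontier for technical efficiency is exponentially small, although efficiency ratios move only by $O(b)$.

**Keywords:** Stochastic Frontier Analysis, Breakdown Frontier, Partial Identification, Deconvolution.

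## 1. Introduction

This paper studies the sensitivity of the production frontier in the model of Aigner, Lovell and Schmidt (1977) and Meeusen and van den Broeck (1977). Suppose that a benchmark specification fits the data perfectly. How far from it can the frontier lie in a nearby specification that fits equally well?

Acerenza and Rosas (2026) bring the breakdown frontiers of Masten and Poirier (2020) to this model. They bound technical efficiency when the inefficiency density is within $c$ of its benchmark and the conditional noise density is within $b$ of the normal. They hold the production frontier fixed, and their relaxed densities need not generate the observed distribution. We keep their relaxations, let the frontier move, and require an exact fit.

This changes the roles of the two parameters. With exactly normal noise, $c$ has no effect until it reaches the inefficiency density at zero. Below that threshold, a noise relaxation $b$ lets the frontier move by a multiple of $(\log(1/b))^{-3/2}$, and $c$ determines the multiple. Our main result computes it. All efficiency scores move with the frontier, so their levels are fragile while their ratios are stable.

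The closest earlier work estimates a boundary observed with noise. Hall and Simar (2002) treat small noise, and Florens, Simar and Van Keilegom (2020) treat independent symmetric noise. For exactly normal noise, Goldenshluger and Tsybakov (2004), Kneip, Simar and Van Keilegom (2015) and Brunel, Klusowski and Yang (2021) obtain logarithmic rates. The exponent $3/2$ already appears in an upper bound of Kneip et al., and we claim no novelty for it. Ben-Moshe and Genesove (2026) bound mean inefficiency from below through the Stieltjes moment problem. Our contribution is the exact limit, its dependence on $c$, and the construction of models that attain it without changing the data.

Section 2 states the results. Section 3 illustrates them, and Section 4 discusses independence and limitations. Proofs are in the appendices.

## 2. Framework

### 2.1. Set-up and the parameters of interest

The benchmark model is $y=f(\theta_x,x)+v-u$. The noise $v$ has the $N(0,\sigma_v^2)$ density $\phi$. Inefficiency $u$ is independent of $v$, with density

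$$p_0(u)=p_0(0)\exp\{-\lambda u-u^2/(2\sigma_u^2)\},\qquad u\ge0. \tag{2.1}$$

This covers the truncated normal (TN), half normal (HN, $\lambda=0$) and exponential (EXP, $\sigma_u=\infty$) cases. Let $\varepsilon=y-f(\theta_x,x)$. We take the data to follow the benchmark, so $-\varepsilon$ has density $h_0=\phi*p_0$.

Throughout, $(u,v)$ is independent of the inputs. Any other frontier compatible with the data is then a vertical shift $f+\delta$. A *structure* consists of $\delta$, a density $p$ for $u\ge0$, and a conditional density $q(v\mid u)$, with $\varepsilon=\delta+v-u$. The parameters of interest are $\delta$ and

$$TE(\varepsilon)=E[e^{-u}\mid\varepsilon]=\frac1{h_0(-\varepsilon)}\int_0^\infty e^{-u}q(\varepsilon-\delta+u\mid u)\,p(u)\,du .$$

The benchmark value is $TE_0(\varepsilon)$.

### 2.2. The assumptions and their relaxations

**Assumption 1** (Acerenza and Rosas, 2026). $\sup_u|p(u)-p_0(u)|\le c$ and $\sup_{u,v}|q(v\mid u)-\phi(v)|\le b$.

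**Assumption 2** (Exact fit). $E[v]=0$, and $\int q(u-\delta-z\mid u)\,p(u)\,du=h_0(z)$ for all $z$.

A structure satisfying both is *admissible*. Let $\underline\delta(c,b)$ and $\overline\delta(c,b)$ be the infimum and supremum of $\delta$ over admissible structures.

When $b=0$, deconvolution gives $p=p_0(\cdot-\delta)$. Hence $\delta=0$ if $c<p_0(0)$. Small positive shifts are admissible if $c>p_0(0)$, and all positive shifts are admissible if $c\ge\sup p_0$. For EXP and HN, $\sup p_0=p_0(0)$. We therefore put

$$r=c/p_0(0).$$

### 2.3. Bounds for the production frontier

Let $Vg(t)=\int_0^tg$ on real $L^2(0,2)$. Since $V$ has spectral radius zero, real powers of $I+dV^2$ are defined by the binomial series. For $0<r<1$, define $\Lambda_\pm(r)$ by

$$[-\Lambda_-(r),\Lambda_+(r)]=\Big\{d\in\mathbb R:\ \big\langle (I+dV^2)^{1/(2r)}g,\,g\big\rangle\ge0\ \text{ for all } g\Big\}. \tag{2.2}$$

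Lemma 2 in Appendix B shows that this set is a compact interval with zero in its interior. For $r\ge1$, put

$$\Lambda_+(r)=\infty,\qquad \Lambda_-(r)=j_{-1/(1+r)}^{\,2}, \tag{2.3}$$

where $j_\alpha$ is the first positive zero of the Bessel function $J_\alpha$. Finally, let

$$\ell(b)=\frac{3\pi}{2}\Big(2\log\frac1b\Big)^{-3/2},\qquad \sigma_*^{-2}=\sigma_v^{-2}+\sigma_u^{-2}.$$

**Theorem 1.** *Fix $c>0$ and let $b\downarrow0$.*

*(i) For the EXP benchmark,*

$$\frac{\overline\delta(c,b)}{\ell(b)}\to\sigma_v\Lambda_+(r),\qquad \frac{\underline\delta(c,b)}{\ell(b)}\to-\sigma_v\Lambda_-(r).$$

*The limits are the same if $q(\cdot\mid u)$ is required to be symmetric about zero for every $u$.*

*(ii) For the TN and HN benchmarks, every limit point of $\overline\delta/\ell$ lies in $[\sigma_*\Lambda_+(r),\sigma_v\Lambda_+(r)]$. Every limit point of $-\underline\delta/\ell$ lies in $[\sigma_*\Lambda_-(r),\sigma_v\Lambda_-(r)]$.*

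Moving the frontier displaces the jump of the inefficiency density. To hide this from the data, the density must oscillate near zero, and $c$ limits the amplitude. Lowering the frontier is also limited by nonnegativity of the density, which is why $\Lambda_-$ never exceeds $j_0^2\approx5.78$.

### 2.4. From the bounds to the breakdown frontier

The next lemma is a consequence of the normal identity behind Tweedie's formula (Efron, 2011).

**Lemma 1.** *For every $c$, every admissible structure satisfies*

$$\big|TE(\varepsilon)-e^{-\delta}TE_0(\varepsilon)\big|\le b\,\frac{1+e^{\varepsilon-\delta+\sigma_v^2/2}}{h_0(-\varepsilon)}.$$

Thus, for $r<1$, the ratio of two firms' scores is within $O(b)$ of its benchmark value.

For levels, fix $\varepsilon$ and consider the conclusion $TE(\varepsilon)\ge e^{-\Delta}TE_0(\varepsilon)$. The robust region is the set of $(c,b)$ at which it holds for all admissible structures. The breakdown frontier $b^*(c,\Delta)$ is the supremum of $b$ in that region.

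**Corollary 1.** *Let $0<r<1$. For the EXP benchmark, as $\Delta\downarrow0$,*

$$b^*(c,\Delta)=\exp\left\{-\frac{1+o(1)}2\left(\frac{3\pi\sigma_v\Lambda_+(r)}{2\Delta}\right)^{2/3}\right\}.$$

*For TN and HN this is a lower bound, and replacing $\sigma_v$ by $\sigma_*$ gives an upper bound.*

If $c\ge\sup p_0$, no positive lower bound on efficiency survives, even at $b=0$.

## 3. Numerical Illustration

At $r=1/2$, the operator in (2.2) is $I+dV^2$. The symmetric part of $V^2$ has kernel $|s-t|/2$. Differentiating its eigenvalue equation twice gives the extreme eigenvalues $-4/\pi^2$ and $\omega^{-2}$, where $\omega\tanh\omega=1$. Hence

$$\Lambda_+(1/2)=\pi^2/4,\qquad \Lambda_-(1/2)=\omega^2\approx1.439.$$

For EXP with $\sigma_v=0.2$, the leading terms in Theorem 1 are as follows.

| $b$ | $10^{-2}$ | $10^{-4}$ | $10^{-8}$ |
|---|---|---|---|
| Upward shift | 0.083 | 0.029 | 0.010 |
| Downward shift | 0.049 | 0.017 | 0.006 |

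To leading order, guaranteeing efficiency levels to within one percent requires the noise density to be correct to about eight decimal places.

## 4. Further remarks

### 4.1. Retaining independence

Assumption 1 lets noise depend slightly on inefficiency, and our construction uses this. For TN and HN it has to.

**Theorem 2.** *For each TN or HN benchmark there is $c_0>0$ with the following property. For $c<c_0$ and every $b$, the benchmark is the only admissible structure in which $u$ and $v$ are independent.*

This fails for EXP. For $\lambda'>\lambda$, an $\mathrm{Exp}(\lambda)$ variable is the sum of an $\mathrm{Exp}(\lambda')$ variable and an independent variable that vanishes with probability $\lambda/\lambda'$. The second summand, centred, can be moved into the noise.

### 4.2. Limitations

We have not found the exact constant for TN and HN. The two bounds differ by the factor $\sigma_*/\sigma_v$, which is about $0.95$ when $\sigma_u=3\sigma_v$. Theorem 1 is a population result and gives no error bound at a fixed $b$.

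## 5. Conclusions

When relaxed models must fit the data, the sensitivity of technical efficiency comes, up to $O(b)$, from the location of the production frontier. For the Normal–Exponential model, Theorem 1 gives the exact first-order size of that effect. Conclusions about efficiency ratios are far more robust than conclusions about efficiency levels.

## References

Acerenza, S. and F. Rosas (2026). Stochastic frontier meets breakdown frontier. arXiv:2604.26088.

Aigner, D., C. A. K. Lovell and P. Schmidt (1977). Formulation and estimation of stochastic frontier production function models. *J. Econometrics* 6, 21–37.

Ben-Moshe, D. and D. Genesove (2026). Assignment at the frontier: identifying the frontier structural function and bounding mean deviations. arXiv:2504.19832.

Brunel, V.-E., J. M. Klusowski and D. Yang (2021). Estimation of convex supports from noisy measurements. *Bernoulli* 27. arXiv:1804.09879.

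Efron, B. (2011). Tweedie's formula and selection bias. *JASA* 106, 1602–1614.

Florens, J.-P., L. Simar and I. Van Keilegom (2020). Estimation of the boundary of a variable observed with symmetric error. *JASA* 115, 425–441.

Goldenshluger, A. and A. Tsybakov (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statist. Probab. Lett.* 68, 39–49.

Hall, P. and L. Simar (2002). Estimating a changepoint, boundary, or frontier in the presence of observation error. *JASA* 97, 523–534.

Kneip, A., L. Simar and I. Van Keilegom (2015). Frontier estimation in the presence of measurement error with unknown variance. *J. Econometrics* 184, 379–393.

Krein, M. G. and A. A. Nudelman (1977). *The Markov Moment Problem and Extremal Problems*. AMS.

Linnik, Yu. V. and I. V. Ostrovskii (1977). *Decomposition of Random Variables and Vectors*. AMS.

Masten, M. A. and A. Poirier (2020). Inference on breakdown frontiers. *Quant. Econ.* 11, 41–111.

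Meeusen, W. and J. van den Broeck (1977). Efficiency estimation from Cobb–Douglas production functions with composed error. *Int. Econ. Rev.* 18, 435–444.

Olver, F. W. J. et al., eds. (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

Sarason, D. (1967). Generalized interpolation in $H^\infty$. *Trans. AMS* 127, 179–203.

## Appendix A. Proofs of the main results

Densities and perturbations on $(0,\infty)$ are extended by zero. We write $x_\pm=\max(\pm x,0)$, and $\phi_\sigma$ for the $N(0,\sigma^2)$ density. Constants $C$ do not depend on $b$ or $L$.

**Test functions.** The Hankel transform

$$\mathcal Hg(\tau)=\int_0^\infty g(t)J_0(2\sqrt{t\tau})\,dt$$

is its own inverse. Up to scaling, it is the Fourier transform of $g(|x|^2)$ on $\mathbb R^2$. For integrable $\varphi$ and $\Re s>0$,

$$\int_0^\infty e^{-st}\,\mathcal H\varphi(t)\,dt=\frac1s\int_0^\infty e^{-\tau/s}\varphi(\tau)\,d\tau. \tag{A.1}$$

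Let $\mathcal B_\kappa$ be the space of real $\psi\in L^1(0,\infty)$ with $\mathcal H\psi=0$ on $[\kappa,\infty)$. By the Paley–Wiener–Schwartz theorem, these are the real integrable restrictions of entire functions with $|\psi(t)|\le Ce^{2\sqrt{\kappa|t|}}$. By inversion, $\|\psi\|_\infty\le\kappa\|\psi\|_1$, and every bounded sequence in $\mathcal B_\kappa$ has a subsequence converging locally uniformly to an element of $\mathcal B_\kappa$.

Fix a rapidly decreasing $m\in\mathcal B_1$ with $0\le m\le m(0)=1$. The squared transform of a smooth probability density supported in $(0,1/4)$ will do. If $\kappa<\kappa'$ and $\eta$ is small, then

$$t^n\,m(\eta t)\,\psi(t)\in\mathcal B_{\kappa'}\quad\text{for all }\psi\in\mathcal B_\kappa,\ n\ge0. \tag{A.2}$$

Dilating and multiplying by $m(\eta t)$ shows that $\{\mathcal H\varphi:\varphi\in C_c^\infty[0,1)\}$ is dense in $\mathcal B_1$.

**The limit problem.** Let $K_r(d)$ be the set of measurable $g$ on $(0,\infty)$ such that:

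- on $(|d|,\infty)$, $-\min(r,1)\le g\le r$;
- on $(0,|d|)$, $(1-r)_+\le g\le1+r$ if $d>0$, and $g=-1$ if $d<0$.

Write $g\perp\mathcal B_\kappa$ if $\int g\psi=0$ for all $\psi\in\mathcal B_\kappa$. Put

$$D_r=\{d\in\mathbb R:\ g\perp\mathcal B_1\text{ for some }g\in K_r(d)\}.$$

Lemma 2 shows that $D_r$ is the closed interval with endpoints $-\Lambda_-(r)$ and $\Lambda_+(r)$.

**The scale.** For large $L$, put

$$a_L=\frac{2(2L)^{3/2}}{3\pi},\qquad \rho=\frac{3\pi}{4L},\qquad \Theta(s)=\frac34\int_{-1}^1\frac{1-y^2}{s-i\rho y}\,dy .$$

Then $\phi_{a_L}$ has Fourier transform $e^{-L\omega^2/\rho^2}$. As the Cauchy integral of a Lipschitz density, $\Theta$ is continuous on $\Re s\ge0$, where

$$|\Theta|\le C/\rho,\qquad \Re\Theta(i\omega)=L(1-\omega^2/\rho^2)_+,\qquad \Re\Theta(s)\ge\frac{\Re s}{(|s|+\rho)^2}. \tag{A.3}$$

It has no zeros there, because at $s=i\omega$ with $|\omega|\ge\rho$ the integrand has constant argument.

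### Proof of Theorem 1

Let $L=\log(1/b)$, so that $\ell(b)=1/a_L$.

**Step 1: the outer bound.** Put $A=a_L/\sigma_v$. Take a sequence of admissible structures with $b\to0$ and $A\delta\to d\in[-\infty,\infty]$. Define

$$g_b(t)=\frac{p(t/A-\delta_-)-p_0(t/A-\delta_+)}{p_0(0)}.$$

These functions vanish for $t<0$, are uniformly bounded, and have $\|g_b\|_1\le CA$. Let $G$ be the Laplace transform of $g_b$. By Assumptions 1 and 2,

$$\|\phi*(p(\cdot+\delta)-p_0)\|_1\le\sup_u\|q(\cdot\mid u)-\phi\|_1\le2\int\min(\phi,b)\le Cb\sqrt L .$$

Hence

$$|G(i\omega)|\le CA\min\big(1,\,b\sqrt L\,e^{L\omega^2/\rho^2}\big)\le CL^2e^{-\Re\Theta(i\omega)}.$$

The maximum principle, applied to the bounded function $Ge^\Theta$, gives $|G|\le CL^2e^{-\Re\Theta}$ on $\Re s\ge0$.

Let $\psi=\mathcal H\varphi$, with $\varphi$ smooth and supported in $[0,\kappa]$, $\kappa<1$. By (A.1), its Laplace transform $\Psi$ extends analytically to $s\ne0$ and is $O(1/|s|)$ at infinity. Plancherel's theorem gives

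$$\int g_b\psi=\frac1{2\pi i}\int_{i\mathbb R}G(s)\Psi(-s)\,ds.$$

If the path is indented to the right along $|s|=\sqrt\rho$, the integral vanishes, since $G\to0$ at infinity in the half-plane. We may therefore replace $i\mathbb R$ by the boundary $\Gamma$ of the half-disc $\{|s|\le\sqrt\rho,\ \Re s\ge0\}$.

Five integrations by parts in (A.1) write $\Psi(-s)$ as a polynomial plus a remainder of size $O(|s|^4e^{\kappa\Re(1/s)})$. The polynomial contributes nothing, by Cauchy's theorem. For small $b$, (A.3) gives $\Re\Theta(s)\ge\kappa\Re(1/s)$ on $\Gamma$. Therefore

$$\Big|\int g_b\psi\Big|\le CL^2\rho^{5/2}\to0 .$$

By density, any weak-star limit $g$ of $g_b$ satisfies $g\perp\mathcal B_1$. If $d$ is finite, Assumption 1 and continuity of $p_0$ give $g\in K_r(d)$, so $d\in D_r$. If $d=-\infty$, then $g=-1$. If $d=\infty$ and $r<1$, then $g\ge1-r$. Both contradict $\int gm=0$. This proves the bounds involving $\sigma_v$.

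**Step 2: an approximate fit.** Fix $d\ne0$ interior to $D_r$, and fix $\nu>0$. Put

$$L'=(1+3\nu)L,\quad A'=a_{L'}/\sigma_*,\quad \delta=d/A',\quad \beta=b^{1+\nu},\quad R=\sigma_v\sqrt{2L'}.$$

Take $g$ and $\theta$ from Lemma 3, applied at $L'$. Let $\bar p_0$ be the expression (2.1) on the whole line, and set

$$p_1(w)=p_0(w)+\bar p_0(w)\,g(A'w+d_+),\qquad h_1=\phi*p_1 .$$

This is our candidate density for $w=u-\delta$. It vanishes for $w<-\delta$. For $w>-\delta$ we have $p_1\ge\theta\bar p_0$ and $|p_1/\bar p_0-1|\le r-\theta$. Also $p_1/\bar p_0\to1$ uniformly on $[w_0,\infty)$ for each $w_0>0$. Thus

$$\limsup_{b\to0}\ \sup_u|p_1(u-\delta)-p_0(u)|\le(r-\theta)p_0(0)<c. \tag{A.4}$$

Completing the square gives

$$\phi(z-w)\bar p_0(w)=\bar h_0(z)\,\phi_{\sigma_*}(w-\mu_*(z)),\qquad \mu_*(z)=\sigma_*^2(z/\sigma_v^2-\lambda),$$

where $\bar h_0=\phi*\bar p_0\le Ce^{|\lambda z|}$. Integrating, and using Lemma 3,

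$$h_0=\bar h_0\,\Phi(\mu_*/\sigma_*),\qquad |h_1-h_0|\le Ce^{-L'}\bar h_0, \tag{A.5}$$

where $\Phi$ is the standard normal distribution function.

Put $\chi=\min(1,|h_1/h_0-1|)$. Uniformly in $w\ge-1$, the functions

$$z\mapsto(1+|z|)\,|h_1(z)-h_0(z)|\qquad\text{and}\qquad z\mapsto\phi(z-w)\chi(z) \tag{A.6}$$

have sup norms and $L^1$ norms at most $e^{-L'+CR}$, which is below $\beta$ for small $b$. To check this, split the line in three.

- For $z\ge-1$, use (A.5) and $\bar h_0\le Ch_0$.
- For $-R-1\le z<-1$, use (A.5), $\bar h_0\le e^{CR}$, and $\phi(z-w)\le\phi(z+1)\le e^{CR}h_0(z)$. The last inequality follows from $h_0(z)\ge\phi(z-1)/C$.
- For $z<-R-1$, each of $h_0(z)$, $h_1(z)$ and $\phi(z-w)$ is at most $C\phi(z+1)$.

**Step 3: an exact fit.** By (A.6), $\int p_1=1+O(\beta)$. Normalize $p_1$ and $h_1$. Then (A.4) persists, and the norms in (A.6) remain $O(\beta)$. Define

$$\alpha=(1-\beta)\min(1,h_0/h_1),\qquad h_2=h_0-\alpha h_1 .$$

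Then $1-\alpha\le\beta+\chi$ and $\beta h_0\le h_2\le C\beta$. In particular $h_2/\int h_2\le C$.

Draw $w$ from $p_1$. Given $w$, draw $z$ from the density

$$\phi(z-w)\alpha(z)+n(w)\frac{h_2(z)}{\int h_2},\qquad n(w)=\int\phi(z-w)(1-\alpha(z))\,dz .$$

By (A.6), this density is uniformly within $C\beta$ of $\phi(z-w)$. Since $\int np_1=\int h_2$, the density of $z$ is $\alpha h_1+h_2=h_0$.

Set $u=w+\delta$ and $v=w-z$. Then $E[v]=\int z(h_1-h_0)\,dz=O(\beta)$. Subtract this mean from $v$ and add it to $\delta$. As $\beta=o(b)$, the resulting structure is admissible for small $b$, and

$$\delta/\ell(b)\to\sigma_*d\,(1+3\nu)^{-3/2}.$$

Letting $\nu\to0$ and $d$ approach an endpoint of $D_r$ proves the bounds involving $\sigma_*$. For EXP, $\sigma_*=\sigma_v$.

**Step 4: symmetric noise for EXP.** Return to $p_1$ of Step 2. Now $\bar h_0(z)=Ce^{-\lambda z}$. Put $R_1=\sigma_v\sqrt{2(1+2\nu)L}$. Let $\Pi_0(w,v)$ be $p_1(w)\phi(v)$ with the region $\{w<1,\ |v|>R_1\}$ deleted. Let $e_0$ be $h_0$ minus the marginal of $z=w-v$ under $\Pi_0$.

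For small $b$, (A.5) and normal tail bounds give $|e_0(z)|\le\beta e^{-\lambda|z|}$ for all $z$, and $e_0(z)\ge-e^{-L'+CR}$ for $z\ge-R_1-1$. For $z<-R_1-1$ we have $0\le e_0\le h_0$, because the marginal is at most $C\phi(z-1)$ while $h_0(z)\ge\phi(z-\tfrac12)/C$.

First add

$$\Pi_1(w,v)=e_0(w-|v|)\,\mathbf 1\{1<w<2,\ w-|v|<1\}.$$

Its marginal equals $e_0$ on $z<1$. It is negative only where $|v|\le R_1+3$. There $\Pi_0\ge b^{1+2\nu}e^{-CR}$, so the negative part of $\Pi_1$ is $o(\Pi_0)$.

The remaining discrepancy $e_1$ is supported on $[1,\infty)$ and satisfies $|e_1(z)|\le C\beta e^{-\lambda z}$. Whenever $w+v$ and $w-v$ lie in the same interval $[k,k+1)$, $k=1,2,\dots$, add

$$\Pi_2(w,v)=2\Big[e_1(w+v)+e_1(w-v)-\int_k^{k+1}e_1\Big].$$

Its marginal is $e_1$, and $|\Pi_2|\le C\beta\Pi_0$ because $p_1\ge\theta\bar p_0$.

The sum $\Pi_0+\Pi_1+\Pi_2$ is nonnegative, even in $v$, and has $z$-marginal $h_0$. It differs from $p_1(w)\phi(v)$ by at most $C\beta p_1(w)$, both uniformly in $v$ and in $L^1(dv)$. With (A.4), it defines an admissible structure with symmetric noise. ∎

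### Proof of Lemma 1

Let $h_1=\phi*p(\cdot+\delta)$. The assumptions give $|h_1-h_0|\le b$. Replacing $q$ by $\phi$ changes the numerator of $TE$ by at most $b$. Since

$$e^{-w}\phi(\varepsilon+w)=e^{\varepsilon+\sigma_v^2/2}\,\phi(\varepsilon+\sigma_v^2+w),$$

the new numerator is $e^{\varepsilon-\delta+\sigma_v^2/2}h_1(-\varepsilon-\sigma_v^2)$. Replacing $h_1$ by $h_0$ turns it into $e^{-\delta}TE_0(\varepsilon)h_0(-\varepsilon)$. ∎

### Proof of Corollary 1

Let $\underline{TE}$ be the infimum of $TE(\varepsilon)$ over admissible structures. By Lemma 1 and Theorem 1, $\log(TE_0/\underline{TE})=\overline\delta(c,b)+O(b)$. The left side is nondecreasing in $b$, positive for $b>0$, and tends to zero with $b$. Hence $b^*>0$, $b^*\to0$, and $\Delta$ lies between its values at $b^*/2$ and $2b^*$. Since $\ell(2b)\sim\ell(b)$, the limit points of $\Delta/\ell(b^*)$ lie in $[\sigma_*\Lambda_+(r),\sigma_v\Lambda_+(r)]$. Solving for $b^*$ gives the result. ∎

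### Proof of Theorem 2

We use the factorization method of Cramér's theorem (Linnik and Ostrovskii, 1977). Let $P$ and $P_0$ be the Laplace transforms of $p$ and $p_0$, and put $F(s)=e^{s\delta-\sigma_v^2s^2/2}E[e^{sv}]$.

Independence gives $FP=P_0$ for real $s$. As $P_0$ is finite everywhere, both factors are entire. Jensen's inequality gives $P(s)\ge e^{-sE[u]}$ for real $s$, so $F$ has order at most two. Its zeros $Z$ are among those of $P_0$. These are a shifted and rescaled copy of the zeros of erfc, so their arguments tend to $\pm3\pi/4$ (Olver et al., 2010, §7.13).

We have $|P-P_0|\le c/\Re s$, and $sP_0(s)\to p_0(0)$ at infinity in $|\arg s|\le\pi/6$. So for small $c$, $|\log F|\le Cc$ in that sector outside a fixed disc. Hadamard's factorization and Cauchy's estimate for the fourth derivative of $\log F$ give

$$\Big|\sum_{z\in Z}(x-z)^{-4}\Big|\le Cc\,x^{-4}\qquad(x\ge x_0), \tag{A.7}$$

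where $C$ and $x_0$ depend only on the benchmark.

Suppose that $Z\ne\emptyset$ along a sequence with $c\to0$, and let $R$ be the least modulus in $Z$. Passing to a subsequence, there are two cases.

If $R\to\infty$, take $x=R/10$. Each $z-x$ eventually has argument within $\pi/12$ of $\pm3\pi/4$. Then $\Re(x-z)^{-4}\le-\tfrac12|x-z|^{-4}$, so the sum has modulus at least $\tfrac12(11x)^{-4}$. This contradicts (A.7).

Otherwise, one fixed zero belongs to every $Z$. A diagonal argument and dominated convergence give a nonempty limit set for which the sum vanishes at all $x\ge x_0$. This is impossible for a meromorphic function with a pole.

So for small $c$, $F$ has no zeros and $\log F$ is a polynomial. It is bounded on a ray and vanishes at zero, so $F\equiv1$. Thus $p=p_0$ and $v\sim N(-\delta,\sigma_v^2)$, and $E[v]=0$ gives $\delta=0$. ∎

## Appendix B. Auxiliary results

Put $N(\psi)=\max_{g\in K_r(d)}\int g\psi$. Then

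$$N(\psi)\ge\min(r,1)\|\psi\|_1-2\int_0^{|d|}|\psi|. \tag{B.1}$$

We use the Hahn–Banach theorem in the following form. A weak-star compact convex set $K\subset L^\infty$ contains some $g\perp\mathcal B_\kappa$ if and only if $\max_{g\in K}\int g\psi\ge0$ for all $\psi\in\mathcal B_\kappa$.

### B.1. Solution of the limit problem

**Lemma 2.** *$D_r$ is a closed interval with zero in its interior. For $r<1$ it is bounded and equals the right side of (2.2). For $r\ge1$ it equals $[-j^2_{-1/(1+r)},\infty)$.*

*Proof.* **Step 1: shape.** Closedness follows from weak-star compactness. If $g\in K_r(d)$, $g\perp\mathcal B_1$ and $\kappa>1$, then

$$g(\kappa\,\cdot)\in K_r(d/\kappa),\qquad g(\kappa\,\cdot)\perp\mathcal B_\kappa. \tag{B.2}$$

So $D_r$ is an interval. It contains all small $d$, by (B.1) and $\|\psi\|_\infty\le\|\psi\|_1$. Testing against $m$ shows that it is bounded when $r<1$.

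**Step 2: a criterion for orthogonality.** Call a function of $k>0$ *negligible* if it is $O(e^{-\gamma k})$ as $k\to\infty$, for every $\gamma<2$. Suppose that such a function is analytic and $O(|k|^n)$ in a right half-plane. The Phragmén–Lindelöf theorem, applied in two quadrants, shows that it is $O(|k|^ne^{-\gamma\Re k})$ there. In particular its derivative is negligible. It also follows that a Laplace transform is negligible exactly when the original function vanishes on $(0,2)$.

For bounded $g$, put $S_g(y)=\int_0^\infty g(t)(t+y)^{-2}dt$. We claim that

$$g\perp\mathcal B_1\iff S_g(k^2)\text{ is negligible}. \tag{B.3}$$

The map $\psi\mapsto y\psi(y^2)$ takes $\mathcal B_1$ onto the real odd integrable functions of exponential type at most two. So the left side says that $g^o(y)=g(y^2)\operatorname{sgn}y$ has no spectrum in $(-2,2)$. For $\Re k>0$, let

$$W_g(k)=\int_0^\infty g(t)\Big(\frac1{t+1}-\frac1{t+k^2}\Big)dt.$$

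Then $W_g'=2kS_g(k^2)$, and partial fractions show that $\Im W_g/\pi$ is the Poisson integral of $g^o$.

If $g^o$ has the spectral gap, its Poisson integral and the gradient of that integral are $O(e^{-\gamma\Re k})$. So $W_g'$ is negligible.

Conversely, $W_g'$ is bounded on $\Re k\ge1$. If it is negligible, then $W_g'(1+iy)$ has spectrum in $(-\infty,-2]$. Its real part, $\partial_y\Im W_g(1+iy)$, then has no spectrum in $(-2,2)$. The only possible spectrum of $g^o$ in that interval is thus the origin, which is excluded because $g^o$ is bounded and odd. This proves (B.3).

**Step 3: the case $r<1$.** We adapt the exponential substitution used in Markov's moment problem (Krein and Nudelman, 1977). The elements of $K_r(d)$ are given by

$$g(t+d_-)=(1+\xi(t))\mathbf 1\{t>0\}-\mathbf 1\{t>d\},\qquad|\xi|\le r.$$

They satisfy

$$2kS_g(k^2-d_-)=\frac{\partial}{\partial k}\big[W_\xi(k)-\log(1+d/k^2)\big].$$

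The shift by $d_-$ does not affect negligibility. Up to real constants, the $W_\xi$ are exactly the analytic functions $W$ on $\Re k>0$ that are real on the real axis and satisfy $|\Im W|\le\pi r$. By (B.3), $d\in D_r$ if and only if $W-\log(1+d/k^2)$ is negligible for some such $W$.

The map $W\mapsto\tanh(W/4r)$ takes the strip conformally onto the unit disc. Put $T_0(x)=\tanh\{\log(1+dx^2)/4r\}$. Then $d\in D_r$ if and only if $T(k)-T_0(1/k)$ is negligible for some analytic $T$ with $|T|\le1$ on $\Re k>0$. Reality on the axis can be arranged by averaging $T(k)$ with $\overline{T(\bar k)}$.

A bounded analytic $T$ acts on $L^2(0,2)$, with norm at most $\sup|T|$: multiply the Laplace transform by $T$, invert, and restrict to $(0,2)$. The multiplier of $V$ is $1/k$. By Step 2, $T(k)-T_0(1/k)$ is negligible exactly when $T$ acts as $T_0(V)$.

Sarason's (1967) theorem states that every bounded operator on $L^2(0,2)$ commuting with $V$ is the action of some $T$ whose supremum equals the operator norm. Hence $d\in D_r$ if and only if $\|T_0(V)\|\le1$. With $M=(I+dV^2)^{1/(2r)}$, we have $T_0(V)=(M-I)(M+I)^{-1}$. This is a contraction exactly when $\langle Mg,g\rangle\ge0$ for all $g$.

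**Step 4: the case $r\ge1$.** For $d\ge0$, take $g=0$. For negative $d$, let $\alpha=1/(1+r)$. Let $s_n$ and $t_n$ be the squared positive zeros of $J_{-\alpha}$ and $J_\alpha$. They interlace: $s_n<t_n<s_{n+1}$.

Let $g=r$ on $\bigcup_n(s_n,t_n)$ and $g=-1$ elsewhere, so that $g\in K_r(-s_1)$. The product and Wronskian formulas for the modified Bessel functions $I_{\pm\alpha}$ give

$$S_g(y)=\frac1\alpha\frac{d}{dy}\log\frac{I_{-\alpha}(\sqrt y)}{I_\alpha(\sqrt y)}=-\frac{\sin\pi\alpha}{\pi\alpha\,y\,I_\alpha(\sqrt y)\,I_{-\alpha}(\sqrt y)}.$$

This is $O(e^{-2\sqrt y})$, so $g\perp\mathcal B_1$ and $-s_1\in D_r$.

The function $\psi(t)=J_\alpha(\sqrt t)J_{-\alpha}(\sqrt t)/(s_1-t)$ belongs to $\mathcal B_1$ and has the sign of $g$ beyond $s_1$. If $d<-s_1$ and $\tilde g\in K_r(d)$, then $(g-\tilde g)\psi$ is nonnegative, and positive just to the right of $s_1$. So $\int\tilde g\psi<0$, and $d\notin D_r$. ∎

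### B.2. From the limit problem to normal noise

**Lemma 3.** *Let $d\ne0$ be interior to $D_r$. There are $\theta,C>0$ with the following property. Let $K'$ be $K_r(d)$ with each nondegenerate range of values shortened by $\theta$ at both ends. For all large $L$, some $g\in K'$ satisfies*

$$|g(t)|\le C(t^{-1}+L^{-1}),\qquad\|g*\phi_{a_L}\|_\infty\le Ce^{-L}. \tag{B.4}$$

*Proof.* **Step 1: a margin.** By (B.2), there are $\kappa'>1$ and $g^*\in K_r(d)$ with $g^*\perp\mathcal B_{\kappa'}$. Fix $\kappa\in(1,\kappa')$. We claim that $N(\psi)\ge2\theta\|\psi\|_1$ on $\mathcal B_\kappa$, for some $0<\theta\le\min(r,1)/2$.

Otherwise there are $\psi_n\in\mathcal B_\kappa$ with $\|\psi_n\|_1=1$ and $N(\psi_n)\to0$. A locally uniform limit $\psi$ is nonzero by (B.1), and $N(\psi)\le0$ by Fatou's lemma. Since $\int g^*\psi=0$, the function $g^*$ attains the maximum defining $N(\psi)$. So $g^*\psi\ge\min(r,1)|\psi|$ almost everywhere beyond $|d|$. Testing $g^*$ against (A.2) gives

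$$\int_{|d|}^\infty t^n\,m(\eta t)\,|\psi(t)|\,dt\le C|d|^n\qquad\text{for all }n.$$

Then the analytic function $m(\eta t)\psi(t)$ vanishes beyond $|d|$, a contradiction.

By the claim and Hahn–Banach, for every $e$ with $\|e\|_\infty\le\theta$ there is $g_e\in K'$ with $g_e+e\perp\mathcal B_\kappa$. All constants below are uniform in $e$.

**Step 2: localization.** For a small fixed $\eta$, put $g_1=m(\eta t)(g_e+e)$. Then $g_1\perp\mathcal B_1$ by (A.2).

Beyond $|d|$, the function $g_1-e$ is a pointwise convex combination of $g_e$ and $-e$, and both take values allowed in $K'$. On $(0,|d|)$ it is within $C\eta$ of $g_e$. So $g_1-e$ is within $\theta/4$ of $K'$ in sup norm.

Let $G_1$ be the Laplace transform of $g_1$. Since $\mathcal Hg_1=0$ on $[0,1]$, (A.1) gives $G_1(1/\zeta)=\zeta\int_1^\infty e^{-\tau\zeta}\mathcal Hg_1(\tau)\,d\tau$. Together with $|G_1|\le C$, this yields

$$|G_1(1/\zeta)|\le C(1+|\zeta|)e^{-\Re\zeta}\qquad(\Re\zeta\ge0,\ \zeta\ne0). \tag{B.5}$$

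**Step 3: a change of variable.** Put $G_2(s)=G_1(1/\Theta(s))$, which is bounded and analytic for $\Re s>0$. For $|\omega|>2\rho$, symmetry gives

$$\Theta(i\omega)=\frac1{i\omega}\cdot\frac34\int_{-1}^1\frac{1-y^2}{1-\rho^2y^2/\omega^2}\,dy .$$

So $1/\Theta(i\omega)=i\omega'$, where $\omega'$ lies between $\omega-\rho^2/\omega$ and $\omega$. By Fubini's theorem and the Cauchy–Schwarz inequality,

$$\int|G_2(i\omega)-G_1(i\omega)|\,d\omega\le C\rho+\int_{|y|>\rho}|G_1'(iy)|\,\frac{\rho^2}{|y|}\,dy\le C\rho,$$

because $\|t\,g_1\|_2\le C$.

Thus $G_2-G_1$ belongs to the Hardy spaces $H^1$ and $H^2$. It follows that $G_2$ is the Laplace transform of a real $g_2\in L^2(0,\infty)$ with $\|g_2-g_1\|_\infty\le C\rho$. By (A.3) and (B.5),

$$\|g_2*\phi_{a_L}\|_\infty\le\frac C\rho\int e^{-L\max(1,\,\omega^2/\rho^2)}\,d\omega\le Ce^{-L}.$$

So $g_2$ satisfies (B.4).

**Step 4: removing the error.** For large $L$ we can write $g_2=g'+e-e'/2$, with $g'\in K'$ and $\|e'\|_\infty\le\theta$. As in the proof of the open mapping theorem, start from $e=0$ and repeat the construction with $e'$ in place of $e$. The errors telescope, so

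$$g=\sum_{j\ge1}2^{-j}g_2^{(j)}=\sum_{j\ge1}2^{-j}g'^{(j)}.$$

The first sum satisfies (B.4), and the second belongs to $K'$. ∎
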